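\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf\boldmath #1.}}
\def\LR{\mathrm{LR}}
\def\Loss{\mathrm{Loss}}
\def\M{\mathcal M}
\def\SS{\mathcal S}
\def\n{\boldsymbol n}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{\bf\Large Model Selection by Loss Rank for Large Contingency Tables:\\
A Threshold at the Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
\cite{TH} proposed to select a graphical model by its loss rank, the bootstrap
probability that a resampled table is fitted at least as well as the observed one.
We determine what this criterion selects when the number $k$ of variables is large,
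for mixing binary networks of bounded degree and sample sizes between $k^6$ and
$e^{O(k)}$. It seeks the graph whose fitted log-probabilities are closest in variance
to $\beta\log P$, where $P$ is the true distribution and $\beta$ is the fraction of
observations that occur more than once. For ferromagnetic Ising models, the proportion
of true edges found therefore jumps from zero to one as the logarithm of the sample
size crosses the entropy of $P$. For disjoint cliques with pure interactions the jump
is exactly at $\beta=1/2$. For a weakly dependent Markov chain there are further
transitions at $\beta=1/4,1/6,\dots$, between which the criterion reports a chain of
the wrong lag.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Bootstrap, graphical models, loss rank principle, phase transition, sample coverage.
\end{quote}

\section{Introduction}

\paradot{Graphical model selection}
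A contingency table of $k$ binary variables has $2^k$ cells, so for large $k$ most
cells are usually empty. This need not hinder the selection of a graph. Consider an
Ising model on a tree, with no external field and with couplings bounded away from zero
and infinity. The method of \cite{CL} recovers the tree with probability $1-\delta$ from
$O(\log(k/\delta))$ observations \citep[Theorem 3.2]{BK}. It uses only small marginal
tables, and does not care whether any observation is repeated.

\paradot{The loss rank principle}
The loss rank principle (LoRP) of \cite{Hutter} scores a model by the measure of the
data sets that it fits at least as well as the actual data, and prefers the lowest
score. For linear regression, consistency results were obtained by \cite{HT} and
\cite{Tran}. \cite{TH} carried the principle over to graphical models, with the
bootstrap as the measure. Their criterion was competitive with BIC in simulations with
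three and six variables, and they left its theory open. We know of no later result on it.

Their loss is minus the log-probability of the whole table. It therefore contains the
term $\sum_x\log n_x!$, where the $n_x$ are the cell counts. This term does not depend
on the graph and plays no part in AIC or BIC. It does enter the loss rank, because
resampling creates repeated observations. We ask: {\em how much of the sample has to be
repeated before the loss rank can see the edges, and what does it select until then?}

\paradot{Related work}
\cite{BS} showed that naive resampling inflates goodness-of-fit statistics.
\cite{Sauermann} proved that the bootstrap can be consistent for the maximum likelihood
estimator (MLE) in large sparse tables. Limit theorems for likelihood ratio statistics
with many cells are due to \cite{Morris} and, for large deviations, to \cite{Mirakhmedov}
among others; we borrow Poissonization from that literature. The point at which $\log n$
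equals the entropy is a familiar boundary of undersampling
\citep[see, e.g.,][]{Marsili}, and the fraction of repeated observations is the coverage
estimate of \cite{Good}. These works do not compare the bootstrap tail probabilities of
competing models, which is what our question requires.

Section \ref{secTable} evaluates the loss rank of a given large table. Section
\ref{secSelect} identifies the selected graph, and Section \ref{secApp} treats specific
networks. Under the conditions stated there, and up to $o(k)$ edges, the criterion
\begin{itemize}\itemsep=0ex
\item finds none of the edges of a ferromagnet if $\log n$ is below the entropy by much
more than $\sqrt k$, and all of them if it is above by much more than $\sqrt k$;
\item finds disjoint cliques precisely when more than half of the observations are repeated;
\item mistakes a weakly dependent first-order Markov chain for a chain of lag
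$\lceil1/(2\beta)\rceil$ when a fraction $\beta<1/2$ is repeated.
\end{itemize}

\section{The Loss Rank of a Large Table}\label{secTable}

\subsection{The loss rank criterion}
The cells are the points $x\in\{-1,1\}^k$. Throughout the paper, graphs have vertices
$1,\dots,k$ and maximum degree at most a fixed $d\ge2$. We identify a graph with its edge
set. Let $\SS(G)$ be the family of nonempty complete subsets of $G$, and put
$\chi_S(x)=\prod_{v\in S}x_v$ and $T_G=(\chi_S)_{S\in\SS(G)}$. A vertex lies in at most
$2^d$ of these sets, so $T_G$ has dimension $O(k)$. The model of $G$ consists of the
distributions
\[
q_\theta(x)=\exp\{\theta\cdot T_G(x)-\psi_G(\theta)\}.
\]
For a table $\n=(n_x)$ with total $n$, \cite{TH} define
\begin{align*}
\Loss_G(\n)&=\sum_x\log n_x!-\sup_\theta\sum_xn_x\log\big(nq_\theta(x)\big),\\
\LR(G)&=P^*\big(\Loss_G(\n')\le\Loss_G(\n)\big).
\end{align*}
Under $P^*$, the table $\n'$ records $n$ independent draws from $P_n(x)=n_x/n$.
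The selected graph $\hat G$ is any minimizer of $\LR$ over a family $\M$ of candidates.

We write $E_n,\Var_n,\Cov_n$ for moments under $P_n$, and $\Phi$ for the standard normal
distribution function. Unless marked otherwise, vectors carry the Euclidean norm and
matrices the operator norm. Positive constants $c,C$ depend only on $d$ and on the
constants in the assumptions. Further dependence is shown by a subscript.

\subsection{A formula for the loss rank}
Let $p_m$ be the Poisson distribution with integer mean $m\ge1$, and let $N_m\sim p_m$.
Since $m$ is a mode of $p_m$,
\[
g_m(j):=\log\frac{p_m(m)}{p_m(j)}=\log j!-\log m!-(j-m)\log m\ \ge0.
\]
Put $\kappa_m=Eg_m(N_m)$. In particular $\kappa_1=E\log N_1!\approx0.305$.
Let $D$ be the number of occupied cells, and let $\hat q_G=q_{\hat\theta}$ be the MLE.
On the occupied cells define $u_G=\log(P_n/\hat q_G)$, and set
\[
\Delta=\sum_{x:\,n_x>0}\kappa_{n_x},\qquad V_G=n\Var_nu_G .
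\]
We use the following condition on a table and a graph, with a constant $K$.
\begin{itemize}
\item[(T)] $D\ge k^2$ and $n\le e^{Kk}$; the MLE exists and $\|\hat\theta\|_\infty\le K$;
$\|\Cov_nT_G\|\le K$; and $E_n(u_G-E_nu_G)^4\le Kk^2$.
\end{itemize}

\begin{theorem}\label{thTable}
Let $0<\eps<1/2$. If (T) holds and $k\ge k_0(\eps,K,d)$, then
\begin{equation}\label{upper}
\LR(G)\le\Phi\Big(-\frac{(1-\eps)\Delta}{\sqrt{\max(V_G,\eps nk)}}\Big).
\end{equation}
If in addition $V_G\ge\eps nk$, then
\begin{equation}\label{lower}
\LR(G)\ge\Phi\Big(-\frac{(1+\eps)\Delta}{\sqrt{V_G}}\Big).
\end{equation}
\end{theorem}

The theorem makes no assumption on how the table was generated. Since $\Delta$ is common
to all graphs, the loss rank orders graphs by $V_G$ to first order. The deviance is $2n$
times the {\em mean} of $u_G$, whereas the loss rank looks at its {\em variance}.
In a sparse table the two can point in opposite directions.

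The proof uses two lemmas of a standard kind.

\begin{lemma}\label{leVar}
Let $Q$ belong to the model of $G_0$, with parameters bounded by $K$ in absolute value.
If $f=\sum_Sf_S\chi_S$, with $S$ ranging over $\SS(G)\cup\SS(G_0)$, then
$\Var_Qf\ge c\sum_Sf_S^2$.
\end{lemma}
\begin{proof}
Under $Q$, each value of a variable has conditional probability at least $c$ given all
the other variables. Colour $G\cup G_0$ properly with $2d+1$ colours, and let $I$ be a
colour class. Given the variables outside $I$, those in $I$ are independent, and $f$ is
affine in them. The coefficient of $x_v$ is
$\partial_vf=\sum_{S\ni v}f_S\chi_{S\setminus v}$. Hence
$\Var_Qf\ge c\sum_{v\in I}E_Q(\partial_vf)^2$.

The function $\partial_vf$ depends on at most $2d$ variables, and each configuration of
these has probability at least $c$. Comparison with the uniform distribution gives
$E_Q(\partial_vf)^2\ge c\sum_{S\ni v}f_S^2$. Now sum over the colours.
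\end{proof}

\begin{lemma}\label{leMLE}
Let $\|\theta\|_\infty\le K$ and $\mu=\nabla\psi_G(\theta)$. There is a constant $c_0>0$
such that, if $|\mu'-\mu|\le c_0$, then
$F(h)=h\cdot\mu'-\psi_G(\theta+h)+\psi_G(\theta)$ has a maximizer $h'$, with
$|h'|\le C|\mu'-\mu|$ and $F(h')\le C|\mu'-\mu|^2$.
\end{lemma}
\begin{proof}
The Hessian of $\psi_G$ is the covariance matrix of $T_G$. So by Lemma \ref{leVar},
$F(h)\le|h||\mu'-\mu|-c|h|^2$ for $|h|\le1$. For small $c_0$ this is negative on $|h|=1$.
As $F$ is concave and $F(0)=0$, its maximum is attained inside the unit ball, and both
bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thTable}]
{\em Step 1: decomposition.}
The table $\n'$ is supported on the occupied cells. Summing over these cells, we have the
identity
\begin{equation}\label{decomp}
\Loss_G(\n')-\Loss_G(\n)=L+R-\Gamma,
\end{equation}
where
\[
L=\sum_x(n_x'-n_x)u_G(x),\quad R=\sum_xg_{n_x}(n_x'),\quad
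\Gamma=\sup_\theta\sum_xn_x'\log\frac{q_\theta(x)}{\hat q_G(x)}\ge0 .
\]
Put $\delta=\eps/2$. We first show that $R$ is close to $\Delta$ and that $\Gamma$ is small.

{\em Step 2: the cost $R$ of new repetitions.}
Apply the Cauchy--Schwarz inequality with weights $1+(j-m)^2/m$, and use
$p_m(m)\le(2\pi m)^{-1/2}$. This gives
\[
\big(Ee^{g_m(N_m)/2}\big)^2=p_m(m)\Big(\sum_j\sqrt{p_m(j)}\Big)^2
\le\frac{2(1+\pi\sqrt m)}{\sqrt{2\pi m}}<4 .
\]
So the variables $g_m(N_m)$ are uniformly subexponential. By Stirling's formula they
converge in law to half a squared standard normal variable, whence $\kappa_m\to1/2$.
Every $\kappa_m$ is positive, and therefore
\begin{equation}\label{DeltaD}
cD\le\Delta\le CD.
\end{equation}
The bootstrap counts are independent Poisson variables with means $n_x$, conditioned on
their total being $n$. The conditioning event has probability at least $1/(e\sqrt n)$.
Bernstein's inequality now yields
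\begin{equation}\label{Rconc}
P^*(|R-\Delta|>\delta\Delta/2)\le2e\sqrt n\,e^{-c_\eps D}.
\end{equation}

{\em Step 3: the gain $\Gamma$ from refitting.}
Let $\mu=E_nT_G=\nabla\psi_G(\hat\theta)$, and let $\mu'$ be the mean of $T_G$ in the
resample. Then $\Gamma=n\sup F$ in the notation of Lemma \ref{leMLE}. By that lemma,
\eqref{DeltaD} and $D\le n$, the event $\Gamma>\delta\Delta/2$ implies
$|\mu'-\mu|\ge a:=c_\eps\sqrt{D/n}$, where we may take $a\le1$.

In that case $h\cdot(\mu'-\mu)\ge a/2$ for some $h$ in a fixed $1/2$-net of the unit
sphere, which has at most $e^{Ck}$ elements. For each such $h$ we have
$\Var_n(h\cdot T_G)\le K$ and $|h\cdot T_G|\le C\sqrt k$. By Bernstein's inequality,
\begin{equation}\label{Gconc}
P^*(\Gamma>\delta\Delta/2)\le\exp\Big(Ck-\frac{cna^2}{1+a\sqrt k}\Big)
\le\exp\big(Ck-c_\eps D/\sqrt k\big).
\end{equation}
Since $D\ge k^2$ and $\log n\le Kk$, the bounds \eqref{Rconc} and \eqref{Gconc} add up to
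at most $\eta:=\exp(-c_\eps D/\sqrt k)$ for large $k$. Thus by \eqref{decomp},
\begin{equation}\label{sandwich}
P^*\big(L\le-(1+\delta)\Delta\big)-\eta\ \le\ \LR(G)\ \le\
P^*\big(L\le-(1-\delta)\Delta\big)+\eta .
\end{equation}

{\em Step 4: the tail of $L$.}
The variable $L$ is a sum of $n$ independent copies of $U=u_G(X')-E_nu_G$, where
$X'\sim P_n$. Its variance is $V:=V_G$. Condition (T) gives $|U|\le Ck$,
$E^*|U|^3\le Ck^{3/2}$ and $V\le Cnk$. Put $\bar V=\max(V,\eps nk)$,
$z=\Delta/\sqrt{\bar V}$ and $y=\Delta/\sqrt V\in[z,\infty]$. By \eqref{DeltaD},
\begin{equation}\label{zrange}
c/n\le z^2\le C_\eps D/k .
\end{equation}
Suppose that the theorem fails along a sequence with $k\to\infty$. Passing to a
subsequence, we are in one of three cases.

(a) $z\to\infty$. Fix $\lambda\in\mathbb R$ and let $s=\lambda\Delta/\bar V$. Then
$s=O(1/k)$, so $sU$ is bounded, and Taylor expansion gives
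\[
\log E^*e^{-sL}=\frac{s^2V}2+O\big(n|s|^3k^{3/2}\big)
=z^2\Big(\frac{\lambda^2V}{2\bar V}+O(k^{-1/2})\Big).
\]
Markov's inequality with $\lambda=1-\delta$ shows that
\[
\log P^*\big(L\le-(1-\delta)\Delta\big)\le-(1-\delta)^2z^2/2+o(z^2).
\]
If $V=\bar V$, then $z^{-2}\log E^*\exp(-\lambda z^2L/\Delta)\to\lambda^2/2$ for every
$\lambda$. By the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ}, $-L/\Delta$ then
satisfies a large deviation principle with speed $z^2$ and rate function $w^2/2$. Hence
\[
\log P^*\big(L\le-(1+\delta)\Delta\big)=-(1+\delta)^2z^2/2+o(z^2).
\]
By \eqref{zrange}, $\eta\le\exp(-c_\eps z^2\sqrt k)$, which is negligible. Since
$\log\Phi(-w)\sim-w^2/2$ and $\delta<\eps$, \eqref{sandwich} implies both assertions.

(b) $z$ is bounded and $y\to\infty$. Chebyshev's inequality and \eqref{sandwich} give
$\LR(G)\to0$, so \eqref{upper} holds eventually. Also $V<\eps nk$ eventually, so
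\eqref{lower} is not asserted.

(c) $y$ is bounded. By the Berry--Esseen theorem, uniformly in $w$,
\[
|P^*(L\le-w\Delta)-\Phi(-wy)|\le Ck/\sqrt V=Cky/\Delta=o(y).
\]
Also $\eta\le\exp(-c_\eps k^{3/2})=o(y)$, by \eqref{zrange} and $n\le e^{Kk}$. The slope
of $\Phi$ is bounded below on bounded sets. So \eqref{sandwich} eventually gives
$\Phi(-(1+\eps)y)\le\LR(G)\le\Phi(-(1-\eps)y)$, which implies both assertions.

Each case contradicts the supposed failure.
\end{proof}

\section{Model Selection by Loss Rank for Markov Networks}\label{secSelect}

Now let the table record $n$ independent observations of $X\sim P$. The objects $P$, $n$
and $\M$ depend on $k$, and all limits are taken as $k\to\infty$. Let
\[
H=-E_P\log P(X),\qquad\sigma^2=\Var_P\log P(X).
\]
Thus $H$ is the entropy of $P$. Let $Q_G=q_{\theta^G}$ be the Kullback--Leibler projection
of $P$ on the model of $G$. It is the unique member of the model with
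$E_{Q_G}T_G=E_PT_G$. Our assumptions are as follows, with constants free of $k$.
\begin{itemize}
\item[(C1)] $P$ belongs to the model of a graph $G_0$, with parameters bounded by $K$ in
absolute value, and $\sigma^2\ge k/K$.
\item[(C2)] For each $r\ge2$, the joint cumulants satisfy
$\max_{v_1}\sum_{v_2,\dots,v_r}|\cum(X_{v_1},\dots,X_{v_r})|\le K_r$.
\item[(C3)] $\|\theta^G\|_\infty\le K$ for all $G\in\M$.
\item[(C4)] $k^6\le n\le e^{Kk}$.
\end{itemize}
Condition (C2) is the mixing condition of \cite{Brillinger}. See \cite{DF} for bounds of
this type for lattice Ising models, and for their use in central limit theorems.

Condition (C3) follows from (C1), with a larger $K$, for every decomposable $G$. Indeed,
$Q_G(x)=\prod_vP(x_v\mid x_{\mathrm{pa}(v)})$, where $\mathrm{pa}(v)$ is the set of earlier
neighbours of $v$ in a perfect ordering \citep{Lauritzen}. Each factor lies in $[c,1]$, and
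each variable occurs in at most $d+1$ factors. Condition (C3) also holds for every
$G\supseteq G_0$, because then $Q_G=P$. We do not assume that $G_0\in\M$. As $K$ is
arbitrary, (C4) covers dense tables as well as sparse ones.

\paradot{The implied criterion}
With $Z$ standard normal, put
\[
t=\frac{\log n-H}\sigma,\qquad\beta=\Phi(t),\qquad
\gamma(t)=\Var\min(Z,t)-\Phi(t)^2,
\]
and define
\begin{equation}\label{J}
J_\beta(G)=\Var_P\big(\log Q_G(X)-\beta\log P(X)\big).
\end{equation}
Let $D_1$ be the number of cells with count one. Then $\hat\beta=1-D_1/n$ is the fraction
of observations that occur more than once.

\begin{theorem}\label{thMain}
Under (C1)--(C4), $\hat\beta-\beta\to0$ in probability, and
\begin{equation}\label{oracle}
J_\beta(\hat G)\le\min_{G\in\M}J_\beta(G)+o_P(k).
\end{equation}
If $t$ stays bounded, then uniformly in $G\in\M$,
\begin{equation}\label{rate}
-\log\LR(G)=(1+o_P(1))\,
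\frac{\kappa_1^2(1-\beta)^2\,n}{2\big(J_\beta(G)+\gamma(t)\sigma^2\big)} .
\end{equation}
\end{theorem}

The quantity $J_\beta(G)$ vanishes exactly when $Q_G$ is proportional to $P^\beta$. Each
model is fitted to $P$, but it is then judged against a tempered version of $P$, whose
inverse temperature is the sample coverage.

The reason is that an observed cell has frequency at least $1/n$, however improbable it
is. So $u_G$ compares the fit with $\max(P,1/n)$ rather than with $P$. The logarithm of
this function responds to a small change in $\log P$ on only a fraction $\beta$ of the sample.

\begin{lemma}\label{leCum}
Under (C2), $\|\Cov_PT_G\|\le C$. If $f=\sum_Sf_S\chi_S$, with
$S\in\SS(G)\cup\SS(G_0)$ and $|f_S|\le1$, then the $r$-th cumulant of $f(X)$ is at most
$C_rk$ in absolute value, for each $r\ge2$.
\end{lemma}
\begin{proof}
Both claims follow once we show that, with all sets in $\SS(G)\cup\SS(G_0)$,
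\[
\max_{S_1}\sum_{S_2,\dots,S_r}|\cum(\chi_{S_1},\dots,\chi_{S_r})|\le C_r.
\]
Fix the sizes of the sets, and list the elements of $S_i$ in row $i$ of an array. By the
formula of \cite{LS}, the cumulant is a sum over those partitions of the array whose
blocks connect all the rows. Each term is the product, over the blocks, of the joint
cumulants of the variables $X_v$ in the block.

There are boundedly many sizes and partitions, so fix one partition. Order its blocks so
that each meets row 1 or a row met by an earlier block. Consider one block, and hold the
sets in those rows fixed. Sum its absolute cumulant over the sets in its remaining rows.
This sum is bounded: one argument of the cumulant is fixed, (C2) controls the sum over the
others, and a vertex lies in boundedly many sets. A block of size one contributes at most
one. Summing out the blocks in reverse order gives the bound.
\end{proof}

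\begin{proof}[Proof of Theorem \ref{thMain}]
All estimates below are uniform in $G\in\M$. ``With high probability'' means with
probability tending to one.

{\em Step 1: occupied cells and the MLE.}
By (C1), $p_*:=\max_xP(x)\le(1-c)^k$. Let $N=\min(n,\lfloor1/(kp_*)\rfloor)$. The expected
number of coinciding pairs among the first $N$ observations is at most $N^2p_*\le N/k$.
Hence, with high probability,
\begin{equation}\label{Dlower}
D\ge N/2\ge k^2 .
\end{equation}
By Hoeffding's inequality, with high probability
$|(E_n-E_P)\chi_S|\le C\sqrt{(\log k)/n}$ for all $S$ with $|S|\le2d+2$. On this event
$\|\Cov_nT_G-\Cov_PT_G\|\le Ck\sqrt{(\log k)/n}\to0$, so $\|\Cov_nT_G\|\le C$ by Lemma
\ref{leCum}. Also $|(E_n-E_P)T_G|\le C\sqrt{k(\log k)/n}$. Lemma \ref{leMLE} shows that the
MLE exists, and that
\begin{equation}\label{MLEclose}
\max_x|\log\hat q_G(x)-\log Q_G(x)|\le2\|\hat\theta-\theta^G\|_1
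\le Ck\sqrt{(\log k)/n}\to0 .
\end{equation}

{\em Step 2: from the table to the population.}
Put $A=-\log P$, $A_G=-\log Q_G$, and
\[
W_G=A_G-\min(A,\log n),\qquad Y(x)=\frac{n_x}{\max(1,nP(x))}.
\]
By \eqref{MLEclose}, uniformly over the occupied cells,
\begin{equation}\label{uW}
u_G=W_G+\log Y+o_P(1).
\end{equation}
Condition on the first observation being $x$, and write $p=P(x)$. Then $n_x-1$ is binomial
with parameters $n-1$ and $p$, so conditionally
\begin{equation}\label{binom}
En_x\le1+np,\qquad E\frac1{n_x}=\frac{1-(1-p)^n}{np}\le\min\Big(1,\frac1{np}\Big).
\end{equation}
Thus $E_n(Y+1/Y)$ has expectation at most 3, and $E_n(\log Y)^4=O_P(1)$.

By Lemma \ref{leCum}, $A$ and $A_G$ have fourth central moments $O(k^2)$ under $P$. The
same holds for $\min(A,\log n)$, which is a 1-Lipschitz function of $A$. So
$\bar W_G=W_G-E_PW_G$ satisfies $E_P\bar W_G^4\le Ck^2$. Moreover $|\bar W_G|\le Ck$ and
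$|\M|\le k^{dk}$. Hoeffding's inequality and $n\ge k^6$ give
\[
\max_G|(E_n-E_P)\bar W_G^r|=O_P\big(k^r\sqrt{k(\log k)/n}\big)=o_P(k^{r/2}),
\qquad r=1,2,4.
\]
Together with \eqref{uW} and Step 1, this shows that with high probability (T) holds for
all $G\in\M$, with a larger constant. It also shows that
\begin{equation}\label{VW}
V_G/n=\Var_PW_G+o_P(k).
\end{equation}

{\em Step 3: tempering.}
We claim that
\begin{equation}\label{WJ}
\Var_PW_G=J_\beta(G)+\gamma(t)\sigma^2+o(k).
\end{equation}
Take any sequence of graphs $G\in\M$. It suffices to consider subsequences along which
$t\to t_\infty\in[-\infty,\infty]$ and the covariance matrix of
\[
k^{-1/2}\big(A-H,\ A_G-E_PA_G\big)
\]
converges. By Lemma \ref{leCum}, the cumulants of order at least three of any linear
combination of this pair tend to zero. So the pair converges in law, with bounded fourth
moments, to a centered normal pair $(sZ,Z')$. Here $s>0$ by (C1).

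Let $\tau=t\sigma/\sqrt k$ and $h_k(a)=\min(a,\tau)-\min(0,\tau)$. Then $|h_k(a)|\le|a|$,
and $h_k$ converges locally uniformly to a function $h$. The limit is zero if
$t_\infty=-\infty$ and the identity if $t_\infty=\infty$. By uniform integrability,
\[
k^{-1}\Var_PW_G\to\Var\big(Z'-h(sZ)\big).
\]
Put $\beta_\infty=\Phi(t_\infty)$. Gaussian integration by parts \citep{Stein} gives
$\Cov(Z,h(sZ))=sEh'(sZ)=s\beta_\infty$. Hence $h(sZ)-\beta_\infty sZ$ is uncorrelated with
$Z$. It is also uncorrelated with $Z'$, which is a multiple of $Z$ plus a variable
independent of $Z$. Its variance is $s^2\gamma(t_\infty)$, where $\gamma$ extends
continuously by $\gamma(\pm\infty)=0$. Therefore
\[
\Var\big(Z'-h(sZ)\big)=\Var(Z'-\beta_\infty sZ)+s^2\gamma(t_\infty).
\]
The right side is the limit of $(J_\beta(G)+\gamma(t)\sigma^2)/k$, which proves \eqref{WJ}.
The calculation also shows that $\gamma(t)=\Var(\min(Z,t)-\Phi(t)Z)>0$ for finite $t$.

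{\em Step 4: coverage.}
The distribution function of $(A-H)/\sigma$ converges uniformly to $\Phi$, and
$\sigma\to\infty$. Hence $P(A<\log n)-\beta\to0$, and $\omega:=E_Pe^{-|A-\log n|}\to0$.

An observation in a cell with $np\le1$ is repeated with probability at most $np$. If
$np>1$, then by \eqref{binom} both $E(1/n_x)$ and the probability of not being repeated are
at most $1/(np)$. Since $(D-D_1)/n=E_n(I_{n_X\ge2}/n_X)$, we obtain
\[
E\big|D_1/n-P_n(A\ge\log n)\big|\le\omega,\qquad E(D-D_1)/n\le\omega .
\]
It follows that $\hat\beta=\beta+o_P(1)$, and that
\begin{equation}\label{Deltalim}
\Delta/n=\kappa_1(1-\beta)+o_P(1).
\end{equation}

{\em Step 5: selection.}
Let $G_*$ minimize $V_G$ over $\M$, and fix $\eps\in(0,1/2)$. With high probability,
\[
V_{\hat G}\le\Big(\frac{1+\eps}{1-\eps}\Big)^2\max(V_{G_*},\eps nk)\le V_{G_*}+C\eps nk .
\]
The first inequality is trivial if $V_{\hat G}<\eps nk$. Otherwise it follows from
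$\LR(\hat G)\le\LR(G_*)$, using \eqref{lower} for $\hat G$ and \eqref{upper} for $G_*$.
Since $\eps$ is arbitrary, \eqref{VW} and \eqref{WJ} give \eqref{oracle}.

If $t$ is bounded, then $\gamma(t)\sigma^2/k$ and $1-\beta$ are bounded away from zero.
So $V_G$ is of order $nk$ and $\Delta^2/V_G$ is of order $n/k\to\infty$. Theorem
\ref{thTable} gives $-\log\LR(G)=(1+o_P(1))\Delta^2/(2V_G)$. Inserting
\eqref{VW}--\eqref{Deltalim} yields \eqref{rate}.
\end{proof}

\section{Thresholds for the Graphical LoRP}\label{secApp}

\subsection{LoRP for Ising models}
Let $P(x)\propto\exp(\sum_{uv\in G_0}\theta_{uv}x_ux_v)$, with $1/K\le\theta_{uv}\le K$.

\begin{theorem}\label{thIsing}
Assume (C1)--(C4), and let $\M$ contain $G_0$ and the empty graph. Then, in probability,
\[
\frac{|\hat G\cap G_0|}{|G_0|}\to
\begin{cases}
0,&\text{if }(\log n-H)/\sqrt k\to-\infty,\\
1,&\text{if }(\log n-H)/\sqrt k\to+\infty.
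\end{cases}
\]
\end{theorem}

Since $H\ge-\log p_*\ge ck$, the threshold is exponential in the number of variables. On
trees, as recalled in the introduction, logarithmically many observations suffice for
exact recovery.

\begin{proof}
By (C1) and Lemma \ref{leCum}, $k/K\le\sigma^2\le C|G_0|\le Ck$. So $|G_0|$ is of order $k$,
and the two cases are $\beta\to0$ and $\beta\to1$.

If $\beta\to1$, then $J_\beta(G_0)=(1-\beta)^2\sigma^2=o(k)$, and so
$J_\beta(\hat G)=o_P(k)$. For $uv\in G_0\setminus\hat G$, the coefficient of $x_ux_v$ in
$\log Q_{\hat G}-\beta\log P$ is $-\beta\theta_{uv}$. Lemma \ref{leVar} gives
$|G_0\setminus\hat G|=o_P(k)$.

Now let $\beta\to0$. By symmetry $Q_\emptyset$ is uniform, so
$J_\beta(\emptyset)=\beta^2\sigma^2=o(k)$. Hence
$\Var_P\log Q_{\hat G}\le2J_\beta(\hat G)+2\beta^2\sigma^2=o_P(k)$, and Lemma \ref{leVar}
gives $\sum_S(\theta_S^{\hat G})^2=o_P(k)$.

Let $uv\in\hat G\cap G_0$. In a ferromagnet, correlations are nondecreasing in the
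couplings \citep{Griffiths}, so $E_PX_uX_v\ge\tanh(1/K)$. The projection preserves this
moment. Conditioning on all variables except $X_v$, we get
\[
\tanh(1/K)\le E_{Q_{\hat G}}X_uX_v
=E_{Q_{\hat G}}X_u\tanh\Big(\sum_{S\ni v}\theta^{\hat G}_S\chi_{S\setminus v}\Big)
\le\sum_{S\ni v}|\theta_S^{\hat G}| .
\]
Thus $\sum_{S\ni v}(\theta_S^{\hat G})^2\ge c$. As degrees are bounded, there are only
$o_P(k)$ such edges.
\end{proof}

\subsection{LoRP for disjoint cliques}
We next look inside the window $\log n=H+O(\sqrt k)$. The larger simulation of \cite{TH}
uses the graph $123/456$, a union of disjoint cliques. For a large graph of this kind,
partition the vertices into sets $S_j$ with $2\le|S_j|\le d+1$, and let
\[
P(x)\propto\exp\Big(\sum_j\theta_j\chi_{S_j}(x)\Big),\qquad1/K\le|\theta_j|\le K.
\]

\begin{theorem}\label{thClique}
Assume (C4), and let $\M$ consist of all graphs of maximum degree at most $d$. The
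proportion of the sets $S_j$ that are complete in $\hat G$ tends in probability to $0$ if
$\limsup\beta<1/2$, and to $1$ if $\liminf\beta>1/2$.
\end{theorem}

The critical coverage depends neither on the size of a clique nor on the strength of its
interaction. Strong and weak interactions are found at the same moment.

\begin{proof}
The blocks $X_{S_j}$ are independent, which gives (C1) and (C2). We claim that
\[
Q_G\propto\exp\Big(\sum_{j:\,S_j\in\SS(G)}\theta_j\chi_{S_j}\Big).
\]
The right side belongs to the model of $G$. If $S_j\notin\SS(G)$, then a complete set of
$G$ meets $S_j$ in a proper subset, and on such a subset $P$ is uniform. So the right side
has the same marginals as $P$ on all complete sets. This proves the claim, and (C3) follows.

Let $\sigma_j^2=\theta_j^2(1-\tanh^2\theta_j)\in[c,C]$. By independence,
\[
J_\beta(G)=\sum_j\sigma_j^2\big(I_{S_j\in\SS(G)}-\beta\big)^2
=\beta^2\sigma^2+(1-2\beta)\sum_{j:\,S_j\in\SS(G)}\sigma_j^2 .
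\]
Apply \eqref{oracle}, comparing $\hat G$ with the empty graph in the first case and with
the true graph in the second.
\end{proof}

\subsection{LoRP for Markov chains}
In a connected network, the criterion may select a definite wrong structure. Let $X_1$ be
uniform and $X_{v+1}=X_v\xi_v$, where the $\xi_v$ are independent signs with a fixed mean
$\rho\in(0,1)$. Define the graph of lag $\ell$ by
\[
F_\ell=\big\{\{v,v+\ell\}:1\le v\le k-\ell\big\}.
\]
The true graph is $F_1$.

\begin{theorem}\label{thChain}
Assume (C4), and let $\M$ consist of all forests of maximum degree at most $d$. Suppose
that $\beta\to\beta_\infty$.
\begin{itemize}
\item[(i)] If $\beta_\infty<1/2$, then $|\hat G\cap F_1|=o_P(k)$, for every $\rho$.
\item[(ii)] Let $\ell\ge1$ be an integer with $2(\ell-1)\beta_\infty<1<2\ell\beta_\infty$.
There is $\rho_0(\beta_\infty)>0$ such that, for each $\rho<\rho_0(\beta_\infty)$, the
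graphs $\hat G$ and $F_\ell$ differ in $o_P(k)$ edges.
\end{itemize}
\end{theorem}

Every $\beta_\infty\in(0,1)$ occurs, with
$n=\lceil\exp(H+\sigma\Phi^{-1}(\beta_\infty))\rceil$. For a sufficiently weak chain, the
criterion reports lag 3 when $20\%$ of the observations are repeated, lag 2 when $40\%$
are, and the correct lag when $60\%$ are.

\begin{proof}
Condition (C1) is immediate, and (C3) holds because forests are decomposable. For (C2),
sort the indices $v_1,\dots,v_r$ and let $g$ be the largest gap between consecutive ones.
If $g\ge1$, the joint law of the variables is within total variation distance $\rho^g$ of
the law under which the two sides of the gap are independent. Under that law the cumulant
vanishes. A cumulant is a fixed polynomial in moments, so its absolute value is at most
$C_r\rho^g$, and this bound also holds for $g=0$. For given $v_1$ and $g$ there are at most
$(2rg+1)^{r-1}$ tuples. Summing over $g$ gives (C2).

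Replacing $\beta$ by $\beta_\infty$ changes $J_\beta$ by $o(k)$ uniformly, so we write
$\beta$ for $\beta_\infty$. Let $a_j=\artanh\rho^j$. Identify an edge $e=\{u,v\}$, $u<v$,
with the interval $I_e=\{u,\dots,v-1\}$, of length $|e|=v-u$. Then
$\chi_e=\prod_{i\in I_e}\xi_i$. Up to additive constants,
\[
\log Q_G=\sum_{e\in G}a_{|e|}\chi_e,\qquad\log P=a_1\sum_i\xi_i .
\]
Moreover $\Cov(\chi_e,\chi_f)=\rho^{|I_e\triangle I_f|}-\rho^{|e|+|f|}\ge0$, with equality
for disjoint intervals. Expanding \eqref{J}, we find
\begin{equation}\label{Jchain}
J_\beta(G)=\beta^2\sigma^2+\sum_{e\in G}b_{|e|}
+\sum_{e,f\in G,\ e\ne f}a_{|e|}a_{|f|}\Cov(\chi_e,\chi_f),
\end{equation}
where
\[
b_j=a_j^2(1-\rho^{2j})-2\beta j\,a_1a_j\rho^{j-1}(1-\rho^2).
\]

(i) Here $b_1=(1-2\beta)a_1^2(1-\rho^2)>0$. The cross terms in \eqref{Jchain} are
nonnegative, so deleting the edges of $\hat G\cap F_1$ lowers $J_\beta$ by at least
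$b_1|\hat G\cap F_1|$. The claim follows from \eqref{oracle}.

(ii) For fixed $j$, we have $b_j=\rho^{2j}(1-2\beta j+O(\rho^2))$ as $\rho\to0$. Put
$\alpha=(2\beta\ell-1)/2>0$. For small $\rho$,
\[
b_j>0\quad(j<\ell),\qquad b_\ell\le-\alpha\rho^{2\ell},\qquad
b_j\ge-8j\rho^{2j}\ge-8(\ell+1)\rho^{2\ell+2}\quad(j>\ell).
\]
The last bounds use $\rho\le1/2$ and $a_j\le2\rho^j$.

Let $G$ be a forest that lacks $N$ of the $k-\ell$ edges of $F_\ell$. It has fewer than $k$
edges, so at most $N+\ell$ of them lie outside $F_\ell$. Delete these. By \eqref{Jchain},
this raises $J_\beta$ by at most $8(\ell+1)(N+\ell)\rho^{2\ell+2}$.

Then insert the $N$ missing edges. An interval of length $\ell$ overlaps at most
$2(\ell-1)$ others of that length, and each covariance is at most $\rho^2$. So each
insertion increases $J_\beta$ by at most $b_\ell+16(\ell-1)\rho^{2\ell+2}$. Altogether,
\[
J_\beta(G)-J_\beta(F_\ell)\ge N\rho^{2\ell}(\alpha-24\ell\rho^2)-8\ell(\ell+1).
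\]
Choose $\rho_0$ so that also $24\ell\rho_0^2<\alpha$. For $G=\hat G$, \eqref{oracle} forces
$N=o_P(k)$, and the two graphs differ in at most $2N+\ell$ edges.
\end{proof}

\paradot{Remarks on computation}
Our theorems concern the exact loss rank. \cite{TH} estimate it from $B=200$ resamples.
Under (C1)--(C4), \eqref{upper} and \eqref{DeltaD} show that with high probability
$\LR(G)\le\exp(-cD^2/(nk))$ for all $G\in\M$. The conditional probability that any graph
receives a nonzero estimate is then at most
\[
Bk^{dk}\exp\big(-cD^2/(nk)\big).
\]
By \eqref{Dlower}, this tends to zero whenever $\log B=O(k)$ and $n\le k^{-5}p_*^{-2}$.
In that range all candidates tie at zero. For the Markov chain, the range extends to
$(4/(1+\rho)^2)^k$ up to a polynomial factor. For small $\rho$ this is nearly the square of
the number of cells.

\section{Conclusion}
For large mixing networks of bounded degree, the graphical loss rank compares each fitted
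model with $P^\beta$, where $\beta$ is the sample coverage. Its target is therefore the
true distribution when nearly every observation is repeated. When a positive fraction is
not, the criterion can miss almost all edges or replace them by false ones, even with
exponentially many observations. The regime can be read off the data, since
$\hat\beta=1-D_1/n$ estimates $\beta$.

Our results identify graphs only up to $o(k)$ edges, and $J_\beta$ does not distinguish
between supergraphs of the true graph. Exact recovery, and the behaviour at the critical
coverages $1/(2\ell)$, would require further terms in the expansion of the loss rank.

\end{document}
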